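# Failure of Markov Type–Cotype Duality and the Extension Problem for Inverse Strongly Monotone Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a separable reflexive Banach space $E$ which does not have Markov type 2, although $E^*$ has Markov cotype 2 in the linear sense of Ball. We also show that Markov type 2 of a Banach space always implies Markov cotype 2 of its dual, with the same constant. The construction shows that the extension property for inverse strongly monotone operators does not pass to subspaces. Every such operator on a subset of $E$ extends to $E$, with a fixed loss in its constant. Yet a closed subspace of $E$ carries one, with countable domain, which has no inverse strongly monotone extension to that subspace.

## 1. Introduction

All Banach spaces are real, and $\langle x,f\rangle$ is the pairing of a space $E$ with its dual $E^*$. Given $D\subset E$ and $\alpha>0$, an operator $A:D\to E^*$ is *$\alpha$-inverse strongly monotone* if

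$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in D.\tag{1.1}$$

Iiduka and Takahashi [1] studied a projection method for variational inequalities governed by such operators, and Plubtieng and Sriprad [2] combined it with the proximal point algorithm. In both papers $A$ is given only on the constraint set, while the gradients treated in [2, Section 4] are defined on the whole space. This raises the question of when every inverse strongly monotone operator is the restriction of a global one. In a Hilbert space, (1.1) says that $I-2\alpha A$ is nonexpansive, so Kirszbraun's theorem [3] gives an extension; see also [4, 5].

In 1992, Ball [6] introduced two conditions in order to extend Kirszbraun's theorem to Banach spaces. A space $E$ has *Markov type 2* with constant $K$ if

$$\mathbb E\|f(Z_s)-f(Z_0)\|^2\le K^2s\,\mathbb E\|f(Z_1)-f(Z_0)\|^2\tag{1.2}$$

for every stationary reversible Markov chain $(Z_s)$ on a finite set, every $E$-valued $f$ and every $s\ge1$. A space $X$ has (linear) *Markov cotype 2* with constant $K$ if

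$$\beta\sum_{i,j}a_{ij}\Big\|\sum_l(c_{il}-c_{jl})u_l\Big\|^2\le K^2(1-\beta)\sum_{i,j}c_{ij}\|u_i-u_j\|^2\tag{1.3}$$

for every symmetric stochastic matrix $(a_{ij})$, every $\beta\in(0,1)$ and all $u_i\in X$, where $(c_{ij})=(1-\beta)(I-\beta(a_{ij}))^{-1}$. This condition should not be confused with the metric Markov cotype of [7].

Ball proved that 2-uniformly convex spaces have Markov cotype 2. Naor, Peres, Schramm and Sheffield [8] proved that their duals, the 2-uniformly smooth spaces, have Markov type 2. Recently, nontrivial Markov type was shown to force superreflexivity [9].

Ball also discussed the duality of the two conditions and related it to Riesz transforms. For Rademacher type and cotype, the only obstruction to duality is the uniform presence of the spaces $\ell_1^n$, by Pisier's theorem [10]. That obstruction is absent here, because $\ell_1$ fails (1.3) [6]. To our knowledge, it has remained undecided whether Markov cotype 2 of $E^*$ is equivalent to Markov type 2 of $E$.

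In this paper we show that exactly one implication holds. Markov type 2 of $E$ implies Markov cotype 2 of $E^*$ (Theorem 3.1). Our main result, Theorem 3.3, is that the converse fails for a separable reflexive space, and that Markov cotype 2 does not pass to quotients. We then deduce that the extension property for inverse strongly monotone operators can be lost on passing to a closed subspace (Theorems 4.1 and 4.2). The nonextendable operator has a countable domain; we make no claim about convex domains.

Several ingredients have earlier sources. Random walks on graphs of large girth were used to test Markov type in [11], and truncation of amenable structures in [12]. The functionals which count subpaths are modeled on Brooks's quasimorphisms [13]. Our norms are built from $K$-functionals, as are those of Pisier and Xu [14]. The new step is Proposition 3.2.

## 2. Preliminaries

The letter $C$ denotes absolute constants, which may change from line to line.

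**Lemma 2.1** (see [15, 16]). *Let $(\mathcal F_s)$ be a filtration on a finite measure space.*

(i) *If $(F_s)$ is a bounded Hilbert-valued martingale with $F_0=0$ and limit $F$, then $Q(F)=(\sum_s|F_s-F_{s-1}|^2)^{1/2}$ satisfies $\|Q(F)\|_{L^p}\le C\|F\|_{L^p}$ for $p=4/3$ and $p=4$.*

(ii) *If $\xi_s\ge0$, then $\|\sum_s\mathbb E(\xi_s|\mathcal F_s)\|_{L^2}\le2\|\sum_s\xi_s\|_{L^2}$.*

**Lemma 2.2** (see [17]). *Let $g_1,\dots,g_r$ be continuous concave functions on a compact convex set. If each combination of them with positive coefficients is nonnegative at some point, then all the $g_i$ are nonnegative at a common point.*

**Lemma 2.3** (see [18]). *In a reflexive Banach space, an everywhere defined hemicontinuous monotone operator is maximal monotone, and a coercive maximal monotone operator is surjective.*

A *network* is a finite graph without loops, with positive symmetric edge weights $w(x,y)$ and a set $\partial$ of boundary vertices meeting every component. Put $w(x)=\sum_yw(x,y)$. Let $\mathbb P_x$ be the law of the walk from $x$ with transition probabilities $w(y,y')/w(y)$, stopped on reaching $\partial$.

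An *excursion* is a walk $z=(x_0,\dots,x_T)$, $T\ge1$, which is in $\partial$ exactly at the times $0$ and $T$. We give it the mass

$$n(z)=\prod_{s=1}^Tw(x_{s-1},x_s)\Big/\prod_{s=1}^{T-1}w(x_s).$$

The measure $n$ is finite and invariant under reversal. We write $n(F)$ for the integral of $F$. A function of excursions is *odd* if reversal changes its sign.

For an oriented edge $(x,y)$, form an excursion from a reversed $\mathbb P_x$-walk, the edge, and an independent $\mathbb P_y$-walk. Let $RF(x,y)$ be the expectation of $F$ at this excursion. For $x\notin\partial$, let $\mathbb E_xF$ be the expectation of $F$ at the excursion formed by two independent $\mathbb P_x$-walks. If $F$ is odd, then $RF$ is antisymmetric and $\mathbb E_xF=0$.

Put $\|F\|_n^2=n(\|F\|^2)$ and $\|\omega\|_w^2=\sum_{x,y}w(x,y)\|\omega(x,y)\|^2$, and let $\langle\cdot,\cdot\rangle_w$ be the corresponding pairing. The formula for $n$ gives

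$$n\Big(\sum_{s=1}^T\langle\omega(x_{s-1},x_s),F\rangle\Big)=\langle\omega,RF\rangle_w.\tag{2.1}$$

For a function $p$ of vertices, write $dp(x,y)=p(y)-p(x)$ and $\Delta p(z)=p(x_T)-p(x_0)$. If $u$ is defined on $\partial$, its harmonic extension $\tilde u(x)$ is the mean of $u$ at the end of a $\mathbb P_x$-walk. Thus

$$R\Delta u=d\tilde u,\qquad\langle dp,d\tilde u\rangle_w=n(\langle\Delta p,\Delta u\rangle).\tag{2.2}$$

We say that a normed space $X$ satisfies $(H_K)$ if

$$\|d\tilde u\|_w\le K\|\Delta u\|_n\quad\text{for every network and every }u:\partial\to X.\tag{$H_K$}$$

This implies (1.3). Indeed, take interior vertices $i$ and boundary vertices $i'$, with

$$w(i,j)=\beta a_{ij}\ \ (i\ne j),\qquad w(i,i')=1-\beta,\qquad u(i')=u_i.\tag{2.3}$$

Then $\tilde u(i)=\sum_lc_{il}u_l$, and the excursions from $i'$ to $j'\ne i'$ have total mass $(1-\beta)c_{ij}$.

To *split* a network, replace each edge by two edges of twice its weight, joined at a new interior vertex called a *center*. This changes neither side of $(H_K)$. In a split network every edge has exactly one center. For a set $Z$ of centers, $\|\omega\|_{w,Z}$ denotes the norm restricted to edges with center in $Z$, and $\operatorname{cap}Z$ is the mass of the excursions visiting $Z$.

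**Lemma 2.4.** *In a split network, let $F,G$ be bounded odd Hilbert-valued functions, let $Z$ be a set of centers, and let $\theta>0$.*

(a) *$\|RF\|_w\le\|F\|_n$ and $\|RF\|_{w,Z}^2\le C\,n(|F|^4)^{1/2}(\operatorname{cap}Z)^{1/2}$.*

(b) *$\langle|RF|,|RG|\rangle_w\le C\|F\|_{L^4(n)}\|G\|_{L^{4/3}(n)}$.*

(c) *If $F$ is real, $|F|\le1$, and $\mathbb E_c|F|\le\theta$ for all $c\in Z$, then $\|RF\|_{w,Z}^2\le C\theta^{1/2}n(|F|)$.*

(d) *If $0\le\Phi\le L$ and $\mathbb E_c\Phi\ge\theta$ for all $c\in Z$, then $\operatorname{cap}Z\le4L\theta^{-2}n(\Phi)$.*

*Proof.* For $s\ge1$, let $F_s$ be the conditional expectation of $F$ given the first $s$ steps, and put $F_0=0$. This is a martingale, since $n(F)=0$. Write $D_sF=F_s-F_{s-1}$.

Fix an oriented edge $(x,y)$. Consider the pairs $(z,s)$ whose $s$th step is $(x,y)$, each with mass $n(z)$. Their total mass is $w(x,y)$. Over these pairs, the mean of $F_s$ is $RF(x,y)$. The mean of $F_{s-1}$ is $\mathbb E_xF=0$ if $x\notin\partial$, and $F_0=0$ otherwise. Hence the mean of $D_sF$ is $RF(x,y)$.

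(a) By Jensen's inequality, $\|RF\|_{w,Z}^2\le n(Q(F)^21_{\{z\text{ visits }Z\}})$. Now use $n(Q(F)^2)=\|F\|_n^2$ for the first estimate, and Cauchy–Schwarz with Lemma 2.1(i) for the second.

(b) Put $\tilde Q^2=\sum_{s=1}^T|RF(x_{s-1},x_s)|^2$. The left side is at most $n(\tilde Q\,Q(G))$. On $\{r\le T\}$, the conditional expectation of $D_{T-r+1}F$ given the *last* $r$ steps is $RF(x_{T-r},x_{T-r+1})$. Jensen's inequality and Lemma 2.1(ii) for this reversed filtration give $\|\tilde Q\|_{L^4}\le\sqrt2\|Q(F)\|_{L^4}$. Hölder's inequality and Lemma 2.1(i) finish the proof.

(c) For $a,b\ge0$, with the convention $0/0=0$,

$$b^{3/2}-a^{3/2}-\tfrac32a^{1/2}(b-a)\ge\tfrac38(b-a)^2(a+b)^{-1/2}.$$

Apply this to the successive conditional expectations of $F^+$ and of $F^-$, taking the value $0$ at time $0$. With $U_s=|F|_s+|F|_{s-1}$, we obtain

$$\sum_sn\big((D_sF)^2U_s^{-1/2}\big)\le C\,n(|F|).$$

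On an edge $(c,y)$ with $c\in Z$, the mean of $U_s$ is $R|F|(c,y)+\mathbb E_c|F|$. This is at most $3\theta$, since the walk from $c$ steps to $y$ with probability $1/2$. By Cauchy–Schwarz, $RF(c,y)^2$ is at most $(3\theta)^{1/2}$ times the mean of $(D_sF)^2U_s^{-1/2}$. Sum over these edges. The opposite orientations contribute the same amount.

(d) Call a stopped walk from $c\in Z$ *good* if the mean of $\Phi$ is at least $\theta/2$ when the reversal of this walk is continued by a $\mathbb P_c$-walk. A $\mathbb P_c$-walk is good with probability at least $\theta/(2L)$. By the Markov property at the first visit to $Z$, the excursions with a good terminal segment have mass at least $\theta\operatorname{cap}Z/(2L)$. By reversal, so do those with an initial segment whose reversal is good. Stopping at the first such segment gives $n(\Phi)\ge\theta^2\operatorname{cap}Z/(4L)$. ∎

**Lemma 2.5.** *In a split network, let $F^k$ be odd Hilbert-valued functions, indexed by finitely many integers $k$, with $|F^k|\le2^k1_{A_k}$. Put $\alpha_k^2=4^kn(A_k)$. If $N\le|\cdot|$ is a seminorm and $\|N(RF^k)\|_w\le\eta\alpha_k$ for all $k$, then*

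$$\Big\|N\Big(R\sum_kF^k\Big)\Big\|_w^2\le C\eta\sum_k\alpha_k^2.$$

*Proof.* For $k\le l$, the number $\langle N(RF^k),N(RF^l)\rangle_w$ is at most $\eta^2\alpha_k\alpha_l$. By Lemma 2.4(b), it is also at most $C2^{(k-l)/2}\alpha_k^{1/2}\alpha_l^{3/2}$. Hence it is at most $C\eta2^{(k-l)/4}(\alpha_k^2+\alpha_l^2)$. Sum over $k$ and $l$. ∎

**Lemma 2.6.** *In a split network, let $(h_\rho)$ be a finite family of odd real functions with $\sum|h_\rho|\le1$. Put $\zeta=n(\sum|h_\rho|)$, $\mu_c(\rho)=\mathbb E_c|h_\rho|$ and*

$$Z=\Big\{c:\sum_{\rho\ne\rho'}\mu_c(\rho)\mu_c(\rho')\ge\theta^2\Big\},\qquad 0<\theta<1.$$

*On the edges with center $c$, let $\Lambda=\sum_{\mu_c(\rho)<\theta}Rh_\rho$. Then*

$$\|\Lambda\|_w^2\le C\theta^{1/2}\zeta+C\theta^{-1}(\zeta\operatorname{cap}Z)^{1/2}.$$

*Proof.* At most $1/\theta$ indices have $\mu_c(\rho)\ge\theta$. Therefore

$$\Lambda^2\le2\Big(R\sum h_\rho\Big)^2+2\theta^{-1}\sum(Rh_\rho)^2.$$

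Lemma 2.4(a), applied to $\sum h_\rho$ and to the $\ell_2$-valued function $(h_\rho)$, bounds the contribution of $Z$.

Let $c\notin Z$, and let $\rho^*$ maximize $\mu_c$. Then $\sum_{\rho\ne\rho^*}\mu_c(\rho)<\theta$. If $\mu_c(\rho^*)<\theta$, then $\Lambda=R\sum h_\rho$ and $\mathbb E_c|\sum h_\rho|<2\theta$, so Lemma 2.4(c) applies.

Otherwise $\Lambda=\sum_{\rho\ne\rho^*}Rh_\rho$. Let $I$ be a uniformly random set of indices, and put $h_I=\sum_{\rho\in I}h_\rho$. Then $\Lambda=4\mathbb E_I(1_{\{\rho^*\notin I\}}Rh_I)$, and so

$$\Lambda^2\le16\,\mathbb E_I\big(1_{\{\mathbb E_c|h_I|<\theta\}}(Rh_I)^2\big).$$

Apply Lemma 2.4(c) to each $h_I$. ∎

Next we describe the space to be normed. Given $t\ge2$, fix a finite 3-regular graph $\Gamma$ of girth greater than $2t$; such graphs exist by [19]. Let $P_m$ be the set of its oriented paths of length $m$. Two paths of length at most $t$ meet in at most one segment.

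Let $V$ be the vector space with basis $P_1\cup\dots\cup P_t$. For $a=\sum a(\gamma)\gamma\in V$, put $|a|=\sum|a(\gamma)|\gamma$ and $\|a\|_1=\sum|a(\gamma)|$. For $\sigma\in P_m$ and $f:P_m\to\mathbb R$, define

$$a^{(m)}(\sigma)=\sum_{\gamma\supset\sigma}a(\gamma),\qquad|f|_2^2=\frac1t\sum_{\sigma}f(\sigma)^2,\qquad[a]_m=|a^{(m)}|_2,\qquad S_mf=\frac1m\sum_\sigma f(\sigma)\sigma.$$

Inclusion of paths always respects orientation. Note that $[a]_m\le\|a\|_1$.

For $\tau\in P_r$ and $0\le p\le m-r$, let $P_m(\tau,p)$ consist of the $\sigma\in P_m$ in which $\tau$ occurs after exactly $p$ edges. For fixed $p$ these sets partition $P_m$, and a path has at most one subpath in each of them. By Cauchy–Schwarz,

$$[S_mf]_r^2\le\frac1{tm}\sum_{p=0}^{m-r}\sum_{\tau\in P_r}\Big(\sum_{\sigma\in P_m(\tau,p)}f(\sigma)\Big)^2.\tag{2.4}$$

**Lemma 2.7.** *Let $1\le r\le m\le t$ and $a\in V$.*

(a) *$[a-S_ma^{(m)}]_r\le(r/m+(2m/t)^{1/2})\|a\|_1$.*

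(b) *For each $p$,*

$$\sum_{\tau\in P_r}\ \sum_{\sigma\ne\sigma'\in P_m(\tau,p)}|a|^{(m)}(\sigma)\,|a|^{(m)}(\sigma')\le m\|a\|_1^2.$$

(c) *If $|f|\le|a|^{(m)}$ pointwise, then*

$$|S_mf|^{(r)}\le|a|^{(r)},\qquad\|S_mf\|_1\le\frac tm\|a\|_1,\qquad[S_mf]_r^2\le|f|_2^2+\frac mt\|a\|_1^2.$$

*Proof.* For (a), it suffices to consider one path $\gamma$. Each $r$-subpath of $\gamma$ lies in at most $m-r+1$ of its $m$-subpaths. Equality holds for all but at most $2m$ of them, which gives (a).

For (b), suppose that $\gamma\supset\sigma$ and $\gamma'\supset\sigma'$, with distinct $\sigma,\sigma'\in P_m(\tau,p)$. Then $\tau$ is among the first $p$ or the last $m-r-p$ of the $r$-subpaths of the common segment of $\gamma$ and $\gamma'$. So each pair $(\gamma,\gamma')$ contributes for at most $m$ choices of $\tau$.

The first two assertions in (c) follow by counting subpaths. The third follows from (2.4) and (b). ∎

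Finally, consider a reversible chain on a finite set. Orient each of its $d$ edges and associate with it a unit coordinate vector of $\mathbb Z^d$. The *box chain* has states $(x,\xi)$ with $\xi\in\{1,\dots,L\}^d$. When $x$ crosses an edge, the corresponding vector is added to or subtracted from $\xi$, according to the orientation. If $\xi$ would leave the box, the whole move is canceled.

The box chain is reversible for the product of the stationary law and the uniform law. For an antisymmetric function $\omega$ of edges, put

$$\hat\omega(x,\xi)=\sum_e\xi_e\,\omega(e).$$

Each move across an edge changes $\hat\omega$ by the value of $\omega$ on that edge. For fixed $s$, the probability of a cancellation within $s$ steps tends to $0$ as $L\to\infty$.

## 3. Main Result

We begin with the implication which holds in general.

**Theorem 3.1.** *If a Banach space $E$ has Markov type 2 with constant $K$, then $E^*$ satisfies $(H_K)$. In particular, $E^*$ has Markov cotype 2 with constant $K$.*

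*Proof.* Apply (1.2) to $\hat\omega$ on a box chain and let $L\to\infty$. For every finite stationary reversible chain and every antisymmetric $E$-valued $\omega$, this gives

$$\mathbb E\Big\|\sum_{i=1}^s\omega(Z_{i-1},Z_i)\Big\|^2\le K^2s\,\mathbb E\|\omega(Z_0,Z_1)\|^2.\tag{3.1}$$

Given a network, add a loop of weight $\lambda$ at each boundary vertex and run the stationary walk without stopping it. Let $W_\lambda=\sum_xw(x)+\lambda|\partial|$. The right side of (3.1) is $K^2s\|\omega\|_w^2/W_\lambda$.

Let $z$ be an excursion of length $T\le s$. The probability that the first $s$ steps consist of loops, then $z$, then loops, is $(s-T+1)n(z)(1+o(1))/W_\lambda$ as $\lambda\to\infty$. Keep only these trajectories on the left of (3.1). Letting first $\lambda$ and then $s$ tend to infinity, we obtain

$$\Big\|\sum_{i=1}^T\omega(x_{i-1},x_i)\Big\|_n\le K\|\omega\|_w.$$

By (2.1), $\langle\omega,d\tilde u\rangle_w\le K\|\omega\|_w\|\Delta u\|_n$ for every $u:\partial\to E^*$. Taking the supremum over $\omega$ proves $(H_K)$. ∎

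The next estimate is the core of the counterexample. It says that $R$ preserves the $\ell_1$-ball of $V$, up to a dilation and an error. The error is controlled by the distance from $b$ to an increment $\Delta u$, measured on long subpaths.

**Proposition 3.2.** *For $\varepsilon,\delta\in(0,1)$ there are $M\ge1$ and $\delta'>0$ with the following property. Let $t\ge1/\delta'$ and $\delta t\le m\le\varepsilon^2t$. Let $\lambda_r\ge0$ satisfy $\sum\lambda_r\le1$, and define seminorms on $V$ by*

$$[a]^2=\sum_{1\le r\le\delta't}\lambda_r[a]_r^2,\qquad N(a)=\inf_{b\in V}\big(\|b\|_1/M+[a-b]\big).$$

*Then, in every split network, for every $u:\partial\to V$ and every odd $V$-valued function $b$ with finitely many values,*

$$\|N(Rb)\|_w\le2\big\|[b-\Delta u]_m\big\|_n+C\varepsilon\big\|\|b\|_1\big\|_n.\tag{3.2}$$

*Proof.* Put $\theta=\varepsilon^{16}$ and $L=\theta^{-3}$. Let $\kappa>0$ be small in terms of $\theta$ and $\delta$. We require $3\sqrt\kappa\le\theta\delta$, and one more condition in Step 3. Set

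$$\delta'=\kappa^2,\qquad M=(\theta\kappa)^{-1},\qquad\ell=\lceil\kappa t\rceil.$$

Then $\delta't\le\ell\le2\kappa t\le m$. In Steps 1–3 we assume that $\|b\|_1\le1_A$ for a set $A$ of excursions.

*Step 1: separating the visible paths.* For $\sigma\in P_m$, let

$$Z_\sigma=\{c:\mathbb E_c|b^{(m)}(\sigma)|\ge\theta\}.$$

For any walk $z$ in the network, let $\mathcal W(z)$ be the set of $\sigma$ such that $z$ visits $Z_\sigma$. Define the odd functions

$$f=b^{(m)}1_{P_m\setminus\mathcal W},\qquad g=S_m(b^{(m)}1_{\mathcal W}).$$

We have $|f|_2\le1_A$. Lemma 2.7(c) gives $[g]\le1_A$ and $\|g\|_1\le\delta^{-1}1_A$.

The function $Rf(\sigma)$ vanishes on the edges with center in $Z_\sigma$. Lemma 2.4(c) applies to the other edges. Since $\sum_\sigma|b^{(m)}(\sigma)|\le t1_A$, it follows that

$$\big\||Rf|_2\big\|_w^2\le C\theta^{1/2}n(A).\tag{3.3}$$

Also, by Lemma 2.4(d),

$$n(|\mathcal W|)=\sum_\sigma\operatorname{cap}Z_\sigma\le4\theta^{-2}t\,n(A).\tag{3.4}$$

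In Steps 2 and 3 we prove that

$$\|N(Rg)\|_w^2\le C\theta^{1/2}n(A).\tag{3.5}$$

*Step 2: approximation by paths of length $\ell$.* Put $g_0=g1_{\{|\mathcal W|\le Lt\}}$ and $h=g_0^{(\ell)}$, with coordinates $h_\rho$, $\rho\in P_\ell$. By (3.4), $\|[g-g_0]\|_n^2\le4\theta n(A)$. By Lemma 2.7(a), $[g_0-S_\ell h]\le\theta1_A$. In view of Lemma 2.4(a), it is enough to prove (3.5) with $S_\ell Rh$ in place of $Rg$.

Lemma 2.7(c) gives $|h|\le|b|^{(\ell)}$. Hence

$$\sum_{\rho\in P_\ell}|h_\rho|\le t1_A,\qquad\sum_{\rho\in P_\ell(\tau,p)}|h_\rho|\le1.\tag{3.6}$$

Call $\rho$ *heavy* at $c$ if $\mu_c(\rho):=\mathbb E_c|h_\rho|\ge\theta$. At most $t/\theta$ paths are heavy at $c$. On the edges with center $c$, let $b'=\ell^{-1}\sum_{\rho\text{ heavy}}(Rh_\rho)\rho$. Then

$$M^{-2}\big\|\|b'\|_1\big\|_w^2\le\frac t{M^2\theta\ell^2}\sum_\rho\|Rh_\rho\|_w^2\le\frac{t^2n(A)}{M^2\theta\ell^2}\le\theta n(A).$$

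It remains to estimate $[S_\ell Rh-b']$. Fix $r\le\delta't$ and $0\le p\le\ell-r$. For $\tau\in P_r$, let $\Lambda_\tau$, $\zeta_\tau$ and $Z'_\tau$ be the objects which Lemma 2.6 associates with the family $(h_\rho)_{\rho\in P_\ell(\tau,p)}$. By (2.4), it suffices to show that

$$\sum_\tau\|\Lambda_\tau\|_w^2\le C\theta^{1/2}t\,n(A).$$

Now $\sum_\tau\zeta_\tau\le t\,n(A)$ by (3.6). By Lemma 2.6 and Cauchy–Schwarz, we therefore only need

$$\sum_\tau\operatorname{cap}Z'_\tau\le\theta^3t\,n(A).\tag{3.7}$$

*Step 3: visible paths rarely branch.* For a walk $z$, put $\nu_z=(S_m1_{\mathcal W(z)})^{(\ell)}$. For an excursion $z$, put

$$\Phi_\tau(z)=1_{\{|\mathcal W(z)|\le2Lt\}}\sum_{\rho\ne\rho'\in P_\ell(\tau,p)}\nu_z(\rho)\nu_z(\rho').$$

Since $\|S_m1_{\mathcal W}\|_1=|\mathcal W|/m$, we have $\Phi_\tau\le(2L/\delta)^2$. Lemma 2.7(b) and (3.4) give

$$\sum_\tau n(\Phi_\tau)\le\ell\,\frac{2L}{\delta^2t}\,n(|\mathcal W|)\le\frac{16L\kappa}{\delta^2\theta^2}\,t\,n(A).\tag{3.8}$$

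Let $z$ be formed by two independent $\mathbb P_c$-walks $z'$ and $z''$. Then $\mathcal W(z)=\mathcal W(z')\cup\mathcal W(z'')$. Write $\bar\nu_{z'}=\nu_{z'}1_{\{|\mathcal W(z')|\le Lt\}}$, and similarly for $z''$. Since $|b^{(m)}|\le1$,

$$|h_\rho(z)|\le\bar\nu_{z'}(\rho)+\bar\nu_{z''}(\rho),\qquad\Phi_\tau(z)\ge\sum_{\rho\ne\rho'\in P_\ell(\tau,p)}\bar\nu_{z'}(\rho)\bar\nu_{z''}(\rho').$$

The walks $z'$ and $z''$ are independent and have the same law. Therefore

$$\mathbb E_c\Phi_\tau\ge\frac14\sum_{\rho\ne\rho'\in P_\ell(\tau,p)}\mu_c(\rho)\mu_c(\rho')\ge\frac{\theta^2}4,\qquad c\in Z'_\tau.$$

By Lemma 2.4(d) and (3.8), the left side of (3.7) is at most $C(\theta,\delta)\kappa\,t\,n(A)$, where $C(\theta,\delta)$ depends only on $\theta$ and $\delta$. We choose $\kappa$ so that $C(\theta,\delta)\kappa\le\theta^3$. This proves (3.7), and hence (3.5).

*Step 4: general $b$.* Put $B=\|\|b\|_1\|_n$ and $A_k=\{2^{k-1}<\|b\|_1\le2^k\}$. Then $\sum_k4^kn(A_k)\le4B^2$. Apply Steps 1–3 to each $2^{-k}b1_{A_k}$, multiply the resulting functions by $2^k$, and add them. We obtain odd functions $f$ and $g$ with

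$$S_mb^{(m)}=g+S_mf.$$

For each $z$, the function $f(z)$ is $b^{(m)}(z)$ multiplied by the indicator of a subset of $P_m$. By (3.3), (3.5) and Lemma 2.5,

$$\big\||Rf|_2\big\|_w+\|N(Rg)\|_w\le C\theta^{1/8}B=C\varepsilon^2B.\tag{3.9}$$

*Step 5: the invisible part is nearly orthogonal to increments.* Put $H=\|[b-\Delta u]_m\|_n$ and $\varphi=\||f|_2\|_n$. With the inner product of $|\cdot|_2$, identity (2.1) gives

$$\varphi^2=n(\langle f,b^{(m)}\rangle)=n(\langle f,(b-\Delta u)^{(m)}\rangle)+\langle Rf,(d\tilde u)^{(m)}\rangle_w.$$

By Lemma 2.4(a), $\|[d\tilde u]_m\|_w\le B+H$ and $\||Rf|_2\|_w\le\varphi$. Together with (3.9), this gives $\varphi^2\le2\varphi H+C\varepsilon^2B^2$. Hence $\varphi\le2H+C\varepsilon B$.

Lemma 2.7 now yields

$$\|[S_mf]\|_n\le\varphi+\varepsilon B,\qquad\|[b-S_mb^{(m)}]\|_n\le3\varepsilon B.$$

Apply $R$ to $b=(b-S_mb^{(m)})+S_mf+g$. Using $N\le[\cdot]$, Lemma 2.4(a) and (3.9), we obtain (3.2). ∎

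We can now prove the main theorem.

**Theorem 3.3.** *There are a separable reflexive Banach space $E$, a closed subspace $E_0\subset E$ and a constant $K$ such that:*

(i) *$E^*$ satisfies $(H_K)$, and hence has Markov cotype 2;*

(ii) *the quotient $E_0^*$ of $E^*$ does not have Markov cotype 2;*

(iii) *neither $E_0$ nor $E$ has Markov type 2.*

*Proof.* *Step 1: finite-dimensional spaces.* Fix $k\ge1$ and put $M_1=2^{k+1}$. For $j=1,\dots,k$ in turn, put $\varepsilon_j=1/M_j$ and choose $\delta_j>0$ with

$$2\delta_j\le\min\{\varepsilon_j^2,\delta'_1,\dots,\delta'_{j-1}\}.$$

Let $M$ and $\delta'_j$ be given by Proposition 3.2 for $(\varepsilon_j,\delta_j)$, and put $M_{j+1}=\max\{M,M_j\}$.

Choose an integer $t$ larger than $M_{k+1}^2$ and all the numbers $1/\delta_j$ and $1/\delta_j'$. Put $m_j=\lceil\delta_jt\rceil$ for $j\le k$. On the corresponding space $V$, define

$$H_{k+1}(a)=[a]_1,\qquad H_j(a)^2=\tfrac12[a]_{m_j}^2+\tfrac12H_{j+1}(a)^2\quad(1\le j\le k),$$

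$$N_0=H_1,\qquad N_j(a)=\min_{b\in V}\big(\|b\|_1/M_j+H_j(a-b)\big)\quad(1\le j\le k+1),$$

$$\|a\|^2=\sum_{j=0}^{k+1}2^{j-k-1}N_j(a)^2.$$

Let $X_k$ be the quotient of $V$ by the kernel of this seminorm. We claim that, in every split network and for an absolute constant $C_0$,

$$\|N_{j+1}(d\tilde u)\|_w\le C_0\|N_j(\Delta u)\|_n,\qquad0\le j\le k.\tag{3.10}$$

For $j=0$ this follows from $N_1\le N_0$ and Lemma 2.4(a). For $j\ge1$, choose a minimizer $b$ in the definition of $N_j(\Delta u)$, as an odd function of the two endpoints. Since $H_{j+1}\le\sqrt2H_j$,

$$\|N_{j+1}(R(\Delta u-b))\|_w\le\sqrt2\|N_j(\Delta u)\|_n.$$

Proposition 3.2, with $m=m_j$ and $[\cdot]=H_{j+1}$, gives

$$\|N_{j+1}(Rb)\|_w\le(2\sqrt2+C)\|N_j(\Delta u)\|_n.$$

This proves (3.10). Since $N_0$ is Hilbertian, summation shows that $X_k$ satisfies $(H_K)$ with $K^2=1+2C_0^2$. This constant does not depend on $k$.

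Every path $\gamma$ of length at most $t$ has $N_0(\gamma)\le1$, and $N_j(\gamma)\le1/M_1$ for $j\ge1$. For every oriented edge $e$ and all $a,b\in V$, we have $|a^{(1)}(e)|\le\|b\|_1+\sqrt t\,[a-b]_1$. Consequently,

$$\|\gamma\|^2\le2^{-k},\qquad|a^{(1)}(e)|\le\sqrt t\,N_{k+1}(a)\le\sqrt t\,\|a\|.\tag{3.11}$$

*Step 2: a quotient with a large constant.* Let $\bar e$ be the reversal of $e$. Define $\omega(e)\in X_k^*$ by

$$\omega(e)(a)=a^{(1)}(e)-a^{(1)}(\bar e).$$

Then $\|\omega(e)\|\le2\sqrt t$. Let $Y_k$ be the span of these functionals, and let $q:X_k\to Y_k^*$ be the quotient map. We have $q(\bar e)=-q(e)$ and $q(\gamma)=\sum_{e\subset\gamma}q(e)$. Erasing backtracks and using (3.11), we see that the sum of $q$ along any walk of at most $t$ steps has norm at most $2^{-k/2}$.

Take the box chain $(Z_s)$ over the simple random walk on $\Gamma$, and write $\xi_s$ for its second component. Its transition matrix $(a_{ij})$ is symmetric. Let $I$ be the number of states. Choose the box so large that at least half of the states are at distance greater than $t$ from its faces.

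Form the network (2.3) with $\beta=1-1/t$ and $u=\hat q$. Let $p=\hat\omega$ on both copies of the state space. Let $\vartheta$ be an independent time with $\mathbb P(\vartheta=s)=(1-\beta)\beta^s$. Then

$$\|\Delta u\|_n^2=\frac It\,\mathbb E\|\hat q(Z_\vartheta)-\hat q(Z_0)\|^2\le\frac It\,2^{-k}\,\mathbb E(1+\vartheta/t)^2\le5\cdot2^{-k}\frac It.\tag{3.12}$$

For the chosen orientations, the families $(\omega(e))$ and $(q(e))$ are biorthogonal. Hence (2.2) gives

$$\langle dp,d\tilde u\rangle_w=\frac It\,\mathbb E|\xi_\vartheta-\xi_0|^2,$$

where the norm is Euclidean. If $s\le t$ and no move has been canceled, then $|\xi_s-\xi_0|^2$ is the length of the walk after erasing backtracks. For the simple random walk on $\Gamma$, this length has mean at least $s/3$. Also $\mathbb P(\vartheta=s)\ge1/(4t)$ for $s\le t$. It follows that $\langle dp,d\tilde u\rangle_w\ge I/48$.

The function $dp$ vanishes on the edges $\{i,i'\}$, and $\|dp\|_w^2\le4tI$. By Cauchy–Schwarz,

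$$\beta\sum_{i,j}a_{ij}\|\tilde u(i)-\tilde u(j)\|^2\ge\frac{I}{4\cdot48^2\,t}.\tag{3.13}$$

Comparing (3.12) and (3.13), we find that the Markov cotype 2 constant of $Y_k^*$ is at least $2^{k/2}/C$.

*Step 3: the direct sum.* Define

$$E=\Big(\ell_2\oplus\bigoplus_kX_k^*\Big)_{\ell_2},\qquad E_0=\Big(\ell_2\oplus\bigoplus_kY_k\Big)_{\ell_2}.$$

These spaces are separable and reflexive. Condition $(H_K)$ passes to $\ell_2$-sums, which gives (i). The space $E_0^*$ contains every $Y_k^*$ isometrically, which gives (ii). By Theorem 3.1, $E_0$ does not have Markov type 2, and therefore neither does $E$. ∎

## 4. Application

We first apply these results to inverse strongly monotone operators. The following proof adapts Ball's minimax argument for Lipschitz maps [6].

**Theorem 4.1.** *Let $E$ be a Banach space whose dual satisfies $(H_K)$. Then every $\alpha$-inverse strongly monotone operator $A:D\to E^*$, where $\emptyset\ne D\subset E$, has an $(\alpha/K^2)$-inverse strongly monotone extension to $E$. This applies to every space of Markov type 2, and also to the space $E$ of Theorem 3.3.*

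*Proof.* We may assume that $\alpha=1$. Let $\Omega\subset E$ be finite, with $\partial=\Omega\cap D\ne\emptyset$. Consider the compact convex set of maps $v:\Omega\to\operatorname{conv}A(\partial)$ which agree with $A$ on $\partial$. We seek such a map with

$$K^2\langle x-y,v(x)-v(y)\rangle-\|v(x)-v(y)\|^2\ge0,\qquad x,y\in\Omega.\tag{4.1}$$

Positive weights on the pairs of distinct points make $\Omega$ a network. Let $p(x)=x$ and $u=A|_\partial$. By (2.2), (1.1) and $(H_K)$,

$$K^2\langle dp,d\tilde u\rangle_w\ge K^2\|\Delta u\|_n^2\ge\|d\tilde u\|_w^2.$$

Lemma 2.2 now provides a solution of (4.1).

Fix $x_0\in D$. If $x_0\in\Omega$, then (4.1) implies $\|v(x)-Ax_0\|\le K^2\|x-x_0\|$. The product over $x\in E$ of these balls is weak\* compact. The conditions (4.1) and $v|_D=A$ are closed in this product and have the finite intersection property. This gives the extension. ∎

**Theorem 4.2.** *In the subspace $E_0$ of Theorem 3.3, there are a countable set $D$ and a $1$-inverse strongly monotone operator $A:D\to E_0^*$ which has no $\alpha$-inverse strongly monotone extension to $E_0$ for any $\alpha>0$.*

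*Proof.* By (3.12) and (3.13), there are networks with boundaries $\partial_k$, and maps $u_k:\partial_k\to Y_k^*$, such that

$$\|d\tilde u_k\|_w>C^{-1}2^{k/2}\|\Delta u_k\|_n.\tag{4.2}$$

Choose orthonormal vectors $e_{k,i}$, $i\in\partial_k$, in the summand $\ell_2$. Replace $u_k(i)$ by $u_k(i)+\eta_ke_{k,i}$, with $\eta_k>0$ so small that (4.2) remains true. Define

$$p_{k,i}=\frac1{2\eta_k}\sum_{j\in\partial_k}\big(\|u_k(i)\|^2+\|u_k(j)\|^2-\|u_k(i)-u_k(j)\|^2\big)e_{k,j}\in E_0.$$

Distinct values of $k$ use complementary $\ell_2$-summands. A direct computation therefore gives, for all indices,

$$\langle p_{k,i}-p_{l,j},u_k(i)-u_l(j)\rangle=\|u_k(i)-u_l(j)\|^2.\tag{4.3}$$

So $Ap_{k,i}=u_k(i)$ defines a $1$-inverse strongly monotone operator.

Suppose that $\tilde A$ is an $\alpha$-inverse strongly monotone extension. Fix $k$ and omit it from the notation. Let $J$ be the duality mapping of an equivalent smooth norm $|\cdot|$ on $E_0$. For $\lambda>0$ and each interior vertex $y$, Lemma 2.3 gives a point $p_y$ with

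$$\tilde Ap_y+\lambda Jp_y=\tilde u(y).$$

Average the inequalities $\langle p_y-p_i,\tilde Ap_y-u(i)\rangle\ge0$ over $i\in\partial$, using the law of the endpoint of a $\mathbb P_y$-walk. This gives $\lambda|p_y|^2\le c(1+\lambda|p_y|)$, with $c$ independent of $\lambda$. Hence $\lambda Jp_y\to0$ as $\lambda\to0$.

Put $\chi(y)=Jp_y$ at interior vertices and $\chi=0$ on $\partial$. Since $J$ is monotone and $\langle p_y-p_i,Jp_y\rangle\ge-|p_i|^2/4$, the number $\langle dp,d\chi\rangle_w$ is bounded below independently of $\lambda$. By (2.2) and (4.3),

$$\alpha\|d\tilde u-\lambda\,d\chi\|_w^2\le\langle dp,d\tilde u-\lambda\,d\chi\rangle_w\le\|\Delta u\|_n^2+O(\lambda).$$

Letting $\lambda\to0$ contradicts (4.2) when $k$ is large. ∎

Passing to inverses gives a statement about maximal monotone operators. An operator $T\subset X\times X^*$ is *strongly monotone* if, for some $\alpha>0$, we have $\langle x-y,x^*-y^*\rangle\ge\alpha\|x-y\|^2$ on its graph.

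**Corollary 4.3.** *Let $E$ and $E_0$ be as in Theorem 3.3. Every strongly monotone operator on $E^*$ is contained in a strongly monotone operator which is maximal monotone. This fails on the quotient $E_0^*$.*

*Proof.* The inverse of a strongly monotone operator is single-valued and inverse strongly monotone. Its extension given by Theorem 4.1 is continuous, and so it is maximal monotone by Lemma 2.3. Inverting again proves the first assertion.

A maximal monotone, strongly monotone operator on $E_0^*$ is surjective by Lemma 2.3. By Theorem 4.2, it cannot contain $A^{-1}$. ∎

In [2, Lemma 2.1], 2-uniform convexity is used through an estimate which reflects the strong monotonicity of the duality mapping. Our last result shows that an operator with this property can exist in a space which does not even have Markov cotype 2.

**Theorem 4.4.** *The space $Y=E_0^*$ of Theorem 3.3 carries an operator $B:Y\to Y^*$ such that*

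$$\langle y-y',By-By'\rangle\ge\|y-y'\|^2,\qquad\|By\|\le8K^2\|y\|,\qquad y,y'\in Y.$$

*Proof.* Let $\Omega\subset Y$ be finite, with positive symmetric weights $w$ on pairs of distinct points. Put $Ly=\sum_{y'}w(y,y')(y-y')$. Given $\varepsilon>0$, attach to each $y\in\Omega$ a boundary vertex by an edge of weight

$$\lambda_y=\frac{\|Ly\|+\varepsilon}{\|y\|+\varepsilon}.$$

Give this vertex the value $u_y=y+Ly/\lambda_y$. Then $\|u_y\|\le2(\|y\|+\varepsilon)$, and the harmonic extension of $u$ is the identity on $\Omega$.

Lift each $u_y$ to $E^*$ with the same norm and apply $(H_K)$. For the lifted data, $\|\Delta u\|_n^2\le4\sum_y\lambda_y\|u_y\|^2$. Projecting back to $Y$ and letting $\varepsilon\to0$, we get

$$\sum_{y,y'}w(y,y')\|y-y'\|^2\le16K^2\sum_y\|y\|\,\|Ly\|.$$

Choose $By$ of norm $8K^2\|y\|$ with $\langle Ly,By\rangle=\|By\|\,\|Ly\|$. The right side then equals $\sum_{y,y'}w(y,y')\langle y-y',By-By'\rangle$. Apply Lemma 2.2 on the product of the weakly compact balls of radii $8K^2\|y\|$. This gives the required operator on $\Omega$, and compactness gives it on $Y$. ∎
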